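# Selfish Power Control with RF Energy Harvesting below 0 dB: PPAD-Hardness and an Asymptotically Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the power control game of Chen, Ma, Lin, Li and Vucetic. Each source-destination pair minimizes its power under a signal-to-interference-plus-noise ratio (SINR) constraint and an energy harvesting (EH) constraint. We seek a profile that meets all constraints and in which no pair can cut its power by more than a factor $K$. For every fixed SINR target $\gamma<1$, this is PPAD-complete for some constant $K>1$, even under the spectral condition that guarantees an equilibrium. We also give a polynomial-time algorithm for feasible networks with targets at least $\gamma$. It achieves every fixed $K>t^3/\gamma$, where $t>0$ solves $t^2+t=1+\gamma$. The bounds match as $\gamma\uparrow1$: unless PPAD is solvable in polynomial time, the best achievable factor is $1+(2/9+o(1))(1-\gamma)^2$. If best responses are truncated at individual power budgets, the bounds are within $0.27$ dB of each other for every $\gamma<1$. The hardness results are worst-case over channel gains and use noise that is small relative to the EH threshold.

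**Index Terms**—Simultaneous wireless information and power transfer, interference channel, power control, Nash equilibrium, PPAD.

## I. Introduction

In an interference channel (IFC) with simultaneous wireless information and power transfer (SWIPT), interference hinders decoding but supplies energy. A pair may therefore answer a rise in interference by lowering its own power. This cannot happen in classical power control, whose theory rests on monotone responses [2].

Cooperative power minimization for such channels was treated in [3], and games with RF energy harvesting were analyzed in [4], [5]. The closest work is [1], which introduced the game studied here. It states that one spectral condition, $\rho(\boldsymbol\Omega)<1$, guarantees a unique Nash equilibrium (NE), and that best-response dynamics reach it. As Section III-A explains, that proof needs SINR targets of at least 0 dB. Lower targets are natural for low-rate harvesting devices, so we ask whether any efficient method can replace best-response dynamics there.

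Related questions have been studied for other models. With the EH constraint alone, the game is a divisible public goods game on a directed network, which was shown in [6] to be PPAD-hard at inverse-polynomial accuracy. Tight approximation thresholds are known for threshold games [7], binary public goods games [8] and generalized circuits [9]. These results do not cover our setting. Here the SINR constraint bends the response upward instead of clipping it at zero, and the spectral condition leaves each pair almost no gain near 0 dB. To the best of our knowledge, no approximation threshold has been published for the game of [1].

The *contributions* of this paper are as follows: **(1)** we give a polynomial-time approximation algorithm for networks with $\rho(\boldsymbol\Omega)<1$ and targets at least a fixed $\gamma<1$; **(2)** we prove PPAD-completeness at a constant factor for every fixed target below 0 dB; **(3)** we show that the two factors have the same leading term, $1+\frac29(1-\gamma)^2$, as $\gamma\uparrow1$; **(4)** for responses truncated at power budgets, we locate the threshold within a factor $1.063$ for all $\gamma<1$.

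## II. System Model and Game Formulation

In this section, we recall the model of [1] and define the computational problem.

### A. System Model

There are $N$ single-antenna pairs. Source $n$ uses power $p_n$. The power gain from source $m$ to destination $n$ is $G_{mn}\ge0$, with $G_{nn}>0$. Destination $n$ receives signal power $s=G_{nn}p_n$ and interference
$$I=I_n(\boldsymbol p)=\sum_{m\ne n}G_{mn}p_m .$$
It sends a fraction $\alpha_n\in[0,1)$ of the received power to a harvester of efficiency $\eta$. Its antenna noise power is $\delta_n^2\ge0$ and its baseband noise power is $\sigma_n^2>0$. For an SINR target $\gamma_n>0$ and an EH threshold $\mathcal E_n=\eta Y_n>0$, the constraints are
$$\frac{(1-\alpha_n)s}{(1-\alpha_n)(I+\delta_n^2)+\sigma_n^2}\ge\gamma_n,\qquad \alpha_n(s+I)\ge Y_n. \tag{1}$$
The smallest admissible ratio is $\alpha_n=Y_n/(s+I)$. Hence (1) can be met if and only if
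$$s>\gamma_n(I+\delta_n^2),\qquad \frac{\gamma_n\sigma_n^2}{s-\gamma_n(I+\delta_n^2)}+\frac{Y_n}{s+I}\le1. \tag{2}$$

Let $\Omega_{nm}=\gamma_nG_{mn}/G_{nn}$ for $m\neq n$, and $\Omega_{nn}=0$. All constraints can be met simultaneously if and only if the spectral radius satisfies $\rho(\boldsymbol\Omega)<1$ [1]. We assume this throughout.

### B. Game Formulation

Each pair minimizes its power subject to (1). The solutions $s$ of (2) form a half-line $[S_n(I),\infty)$, so the best response is
$$B_n(\boldsymbol p)=S_n(I_n(\boldsymbol p))/G_{nn}.$$

We also allow budgets $P_n\in(0,\infty]$ and put $T_n=\min\{P_n,B_n\}$. This is the usual convention of constrained power control [2]: a pair that cannot meet its constraints transmits at its budget. The game of [1] is the case *without budgets*, where every $P_n=\infty$.

For $K\ge1$, a profile is a **$K$-NE** if
$$T_n(\boldsymbol p)\le p_n\le\min\{P_n,\;K\,T_n(\boldsymbol p)\}\quad\text{for all }n. \tag{3}$$
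Without budgets, (3) says that every constraint holds and that no pair can unilaterally cut its power by more than a factor $K$.

Fix rational constants $\gamma\in(0,1)$ and $K>1$. The problem $\mathrm{NE}(\gamma,K)$ is to compute a $K$-NE of a network with rational data, $\rho(\boldsymbol\Omega)<1$ and all $\gamma_n\ge\gamma$. We write $\theta=1-\gamma$ and define
$$t=\frac{\sqrt{5+4\gamma}-1}{2},\qquad K_A(\gamma)=\frac{t^3}{\gamma},\qquad K_H(\gamma)=1+\frac{2\theta^2}{9\gamma}. \tag{4}$$

## III. Complexity of Approximating the NE

In this section, we first bound the variation of the best response. We then present the algorithm and the lower bounds, and compare them.

### A. The Best Response Strategy

**Proposition 1.** *Let $\gamma_n\ge\gamma$, $I,J\ge0$ and $\lambda\ge1$. Then:*

*(i) $\max\{Y_n-I,\gamma_nI\}\le S_n(I)\le Y_n+\gamma_n(\sigma_n^2+\delta_n^2+I)$.*

*(ii) $-J\le S_n(I+J)-S_n(I)\le\gamma_nJ$.*

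*(iii) If $\boldsymbol p/\lambda\le\boldsymbol p'\le\lambda\boldsymbol p$, then $T_n(\boldsymbol p')\le\Phi(\lambda)T_n(\boldsymbol p)$, where*
$$\Phi(\lambda)=\max\{\lambda,\;1+(1-1/\lambda)/\gamma\}.$$

*Proof.* The lower bound in (i) is immediate from (2), and the upper bound is a value of $s$ that satisfies (2).

If $(s,I)$ satisfies (2), so do $(s+\gamma_nJ,I+J)$, $(\lambda s,\lambda I)$ and, for $J\le I$, $(s+J,I-J)$. Indeed, neither denominator decreases. This proves (ii) and $S_n(\lambda I)\le\lambda S_n(I)$.

For (iii), let $I$ and $I'$ be the interferences under $\boldsymbol p$ and $\boldsymbol p'$. If $I'\ge I$, then $S_n(I')\le\lambda S_n(I)$. Otherwise (ii) gives $S_n(I')\le S_n(I)+(1-1/\lambda)I$, and (i) gives $I\le S_n(I)/\gamma$. Truncation at $P_n$ preserves the bound. ∎

If all $\gamma_n\ge1$, part (ii) gives $|\boldsymbol B(\boldsymbol p)-\boldsymbol B(\boldsymbol p')|\le\boldsymbol\Omega|\boldsymbol p-\boldsymbol p'|$. This is the contraction estimate of [1, Appendix B]. It fails for $\gamma_n<1$, because the slope of $S_n$ can approach $-1$.

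For example, take two pairs with direct gains $1$, cross gains $2$, $\gamma_n=1/4$, $Y_n=168$, $\sigma_n^2=8$ and $\delta_n^2=0$. Then $\rho(\boldsymbol\Omega)=1/2$. Both $(50,75)$ and $(75,50)$ give equality in (2) for both pairs, so both are equilibria.

An NE still exists. Define
$$c_n=\frac{Y_n+\gamma_n(\sigma_n^2+\delta_n^2)}{G_{nn}},\qquad \hat{\boldsymbol p}=(\mathbf I-\boldsymbol\Omega)^{-1}\boldsymbol c,$$
$$\bar p_n=\min\{P_n,\hat p_n\},\qquad \underline p_n=\min\Big\{P_n,\frac{\gamma_nY_n}{(1+\gamma_n)G_{nn}}\Big\}.$$
Part (i) gives $\boldsymbol T(\boldsymbol p)\ge\underline{\boldsymbol p}$ and $\boldsymbol B(\boldsymbol p)\le\boldsymbol c+\boldsymbol\Omega\boldsymbol p$. Thus
$$\underline{\boldsymbol p}\le\boldsymbol T(\boldsymbol p)\le\bar{\boldsymbol p}\quad\text{whenever }\boldsymbol 0\le\boldsymbol p\le\bar{\boldsymbol p}, \tag{5}$$
and Brouwer's theorem applies.

### B. A Polynomial-Time Algorithm

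We work with logarithmic powers, as in the theory of two-sided scalable updates [10]. Take a rational $q>1$ close to $1$, depending only on $\gamma$ and $K$. Put
$$r=\lfloor\log_q(1/t)\rfloor,\qquad k=\lfloor\log_qK\rfloor-1.$$
For $\boldsymbol x\in\mathbb R^N$, let
$$p_n(\boldsymbol x)=\bar p_nq^{x_n},\qquad F_n(\boldsymbol x)=\big\lceil\log_q\big(T_n(\boldsymbol p(\boldsymbol x))/\bar p_n\big)\big\rceil .$$

The algorithm maintains a real box $[\boldsymbol x^-,\boldsymbol x^+]$ with integer corners. Let $M_n$ and $m_n$ be the maximum and minimum of $F_n$ on the current box. To *shrink* the box, apply the following moves one at a time, to coordinates with $x_n^-<x_n^+$, until neither is possible:

- If $M_n<x_n^+$, decrease $x_n^+$ by one.
- If $m_n>x_n^--k$, increase $x_n^-$ by one.

The algorithm has three steps.

1. Start from $x_n^+=0$ and $x_n^-=\lfloor\log_q(\underline p_n/\bar p_n)\rfloor$, and shrink.
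2. Replace each interval by $[\max\{x_n^-,x_n^+-r\},\ \min\{x_n^+,x_n^-+r\}]$.
3. Shrink again, and output $\boldsymbol p(\boldsymbol x^+)$.

**Proposition 2.** *For fixed $\gamma\in(0,1)$ and $K>K_A(\gamma)$, this algorithm solves $\mathrm{NE}(\gamma,K)$ in polynomial time, with or without budgets.*

*Proof.* See Appendix A. ∎

To make a move, a pair needs only its own data and the interference it measures at the two corner profiles. The initialization and the passage between steps require coordination. Shrinking is a form of constraint propagation, which also underlies the algorithms in [7], [9]. Step 2 is in the spirit of Kirk's Chebyshev-center argument [11].

### B′. Hardness without and with Budgets

We reduce from the problem Pure-Circuit. An instance consists of variables and gates. Each gate involves three distinct variables, and each variable is an output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ that obey these rules:

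- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- NAND outputs $0$ if both inputs are $1$, and outputs $1$ if some input is $0$.
- PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

**Theorem 1** ([7, Corollary 2.2]). *Pure-Circuit is PPAD-complete with the gates PURIFY and NOR, and also with the gates PURIFY and NAND.*

Our main lower bound concerns the game of [1] itself.

**Proposition 3.** *Without budgets, $\mathrm{NE}(\gamma,K)$ is PPAD-complete in each of the following cases:*

*(a) $1<K\le1+\beta_0(1-\gamma)^2$, where $\beta_0\in(0,2/9)$ is arbitrary and $\gamma<1$ exceeds a constant below $1$ that depends only on $\beta_0$;*

*(b) $1<K<(32\gamma)^{-1/2}$;*

*(c) $1<K\le1+c_0(1-\gamma)^2$, where $\gamma\in(0,1)$ is arbitrary and $c_0>0$ is an absolute constant.*

*Proof.* See Appendices B and C. ∎

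**Proposition 4.** *With budgets, $\mathrm{NE}(\gamma,K)$ is PPAD-complete for every $\gamma\in(0,1)$ and $1<K<K_H(\gamma)$.*

*Proof.* See Appendices B and D. ∎

In the hard instances, all pairs have target $\gamma$, unit direct gain, the same EH threshold and the same small noise powers. Each destination hears at most two interferers. The row sums of $\boldsymbol\Omega$ are bounded by a constant below one.

The constant $2/9$ has a simple explanation. Near 0 dB, a chain of pairs widens a relative gap $w$ between two power levels roughly when $w(\theta-w)>K-1$. A logical gate halves the gap. Repeated computation is therefore possible when the larger root of this quadratic exceeds twice the smaller. At the boundary, the roots are $\theta/3$ and $2\theta/3$, and their product is $2\theta^2/9$.

### C. Comparison of the Bounds

**Proposition 5.** *For all $\gamma\in(0,1)$,*
$$1<K_A/K_H<\tfrac92(\sqrt5-2)<1.063 .$$
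*Moreover, $K_A/K_H=1+O(\theta^3)$ as $\gamma\uparrow1$.*

*Proof.* We have $K_H=(2+\gamma)(1+2\gamma)/(9\gamma)$ and $\gamma=t^2+t-1$. Hence $K_A/K_H=9/g(t)$, where
$$g(t)=2t+4+\frac3t+\frac1{t^2}-\frac1{t^3},\qquad g'(t)=\frac{(1-t)^2(2t^2+4t+3)}{t^4}.$$
The ratio therefore decreases from $\frac92(\sqrt5-2)$ at $\gamma=0$ to $1$ at $\gamma=1$. The last claim follows from the double zero of $g'$ at $t=1$ and from $\theta=(1-t)(2+t)$. ∎

Let $K^\star(\gamma)$ be the infimum of the factors achievable in polynomial time, and suppose that PPAD is not solvable in polynomial time. Propositions 2–5 then give, with or without budgets,
$$K^\star(\gamma)=1+\Big(\frac29+o(1)\Big)(1-\gamma)^2\qquad(\gamma\uparrow1).$$
The lower bound applies to centralized algorithms. It therefore also covers distributed schemes that use polynomially many rounds of polynomial-time updates.

## IV. Numerical Results

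The table evaluates (4). Factors above $K_A$ are achievable in both models. Factors below $K_H$ are PPAD-hard with budgets.

| $\gamma$ | Target | $K_H$ | $K_A$ |
|---|---|---|---|
| $1/2$ | $-3$ dB | 1.111 | 1.114 |
| $1/4$ | $-6$ dB | 1.500 | 1.523 |
| $1/10$ | $-10$ dB | 2.800 | 2.900 |
| $1/100$ | $-20$ dB | 22.78 | 24.12 |

## V. Conclusion

Unless PPAD is solvable in polynomial time, no efficient scheme extends the equilibrium guarantee of [1] to all feasible networks at any fixed target below 0 dB. We determined the unavoidable loss to leading order near 0 dB. With budgets, we determined it within $0.27$ dB at every target below 0 dB. The exact threshold at a fixed $\gamma$ remains open. Without budgets, its order as $\gamma\to0$ is also open, and our bounds place it between $\gamma^{-1/2}$ and $\gamma^{-1}$.

## Appendix A: Proof of Proposition 2

*Choice of $q$.* We have $\Phi(\lambda)/\lambda=\max\{1,\psi(1/\lambda)\}$, where $\psi(z)=z(1+\gamma-z)/\gamma$. Since $t+t^2=1+\gamma$, this concave parabola satisfies
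$$\psi(t)=\psi(t^2)=K_A>\psi(1)=1 .$$
Thus $\Phi(\lambda)\le K_A\lambda$ for $1\le\lambda\le1/t$ and for $\lambda\ge1/t^2$.

As $q\downarrow1$, we have $q^r\to1/t$ and $q^{k-1}\to K>K_A$. By continuity, we can fix $q$ so that $\Phi(q^d)\le q^{d+k-1}$ whenever $0\le d\le r$ or $d\ge2r$. For every such integer $d$, Proposition 1(iii) gives
$$\|\boldsymbol x-\boldsymbol y\|_\infty\le d\quad\Longrightarrow\quad F_n(\boldsymbol x)-F_n(\boldsymbol y)<d+k. \tag{6}$$

*Shrinking.* Call a box *admissible* if
$$x_n^--k\le F_n(\boldsymbol x)\le x_n^+$$
for all $n$ and all $\boldsymbol x$ in the box. The initial box is admissible by (5). Both moves preserve admissibility, since $F_n$ is integer-valued.

When shrinking stops, every coordinate with $x_n^-<x_n^+$ satisfies
$$M_n=x_n^+,\qquad m_n=x_n^--k. \tag{7}$$
Let $W$ be the largest side length of the box. If $W>0$, then (7) gives $M_n-m_n=W+k$ for some $n$. Comparing this with (6), we obtain
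$$W=0\quad\text{or}\quad r<W<2r. \tag{8}$$

*Step 2.* By (8), the new box is nonempty. Its sides have length at most $r$. Each of its points $\boldsymbol x$ is within distance $r$ of every point of the old box. For a coordinate with $x_n^-<x_n^+$, (6) and (7) therefore give
$$x_n^+-r-k=M_n-r-k<F_n(\boldsymbol x)<m_n+r+k=x_n^-+r .$$
The other coordinates are unchanged. Together with the admissibility of the old box, this shows that the new box is admissible.

*Step 3.* Now $W\le r$, so by (8) shrinking ends at a single point $\boldsymbol x$. Admissibility gives $F_n(\boldsymbol x)\le x_n\le F_n(\boldsymbol x)+k$. For $\boldsymbol p=\boldsymbol p(\boldsymbol x)$, it follows that
$$T_n(\boldsymbol p)\le p_n\le q^{k+1}T_n(\boldsymbol p)\le K\,T_n(\boldsymbol p).$$
Also $p_n\le\bar p_n\le P_n$, so (3) holds.

*Running time.* The vectors $\bar{\boldsymbol p}$ and $\underline{\boldsymbol p}$ are computable in polynomial time, and $q$ is constant. Hence the sum of the initial side lengths, which bounds the number of moves, is polynomial.

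Each move tests whether $T_n\le\tau$, or $T_n>\tau$, holds throughout the box, for a rational $\tau$ of polynomial length. On the box, $I_n$ ranges over the interval between its values at the two corners. For fixed $s=G_{nn}\tau$, condition (2) consists of one linear and one quadratic inequality in $I$. Each test can therefore be decided exactly in polynomial time. ∎

## Appendix B: Common Part of the Proofs of Propositions 3 and 4

### 1) Membership in PPAD

Let $K'=(1+K)/2$. On $[\boldsymbol 0,2\hat{\boldsymbol p}]$, define
$$\Psi_n(\boldsymbol p)=\min\{P_n,\,2\hat p_n,\,K'B_n(\boldsymbol p)\}.$$
By Proposition 1(ii), this self-map has a Lipschitz constant of polynomial bit length. Bisection in (2) evaluates it in time polynomial in the number of bits required. For such maps, finding $\boldsymbol p$ with $\|\boldsymbol p-\boldsymbol\Psi(\boldsymbol p)\|_\infty\le\zeta$, where $\zeta$ is given in binary, is in PPAD [12, Section 2].

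Put $p_n'=\min\{P_n,p_n+\zeta\}$. Then $\|\boldsymbol p'-\boldsymbol p\|_\infty\le\zeta$ and
$$\Psi_n(\boldsymbol p)\le p_n'\le K'T_n(\boldsymbol p)+2\zeta .$$
We also have $\boldsymbol B(\boldsymbol p)\le\boldsymbol c+2\boldsymbol\Omega\hat{\boldsymbol p}=2\hat{\boldsymbol p}-\boldsymbol c$. So if $p_n'<P_n$, then
$$p_n'\ge B_n(\boldsymbol p)+\min\{c_n,(K'-1)\underline p_n\}.$$
These margins have polynomial bit length. Thus $\boldsymbol p'$ is a $K$-NE for a sufficiently small $\zeta$ of polynomial bit length.

### 2) Normalization

Give every pair $G_{nn}=1$, $\gamma_n=\gamma$ and $Y_n=Y=(1+\gamma)/\gamma$. We will specify $\boldsymbol\Omega$, which determines the cross gains. Write
$$u_n=(\boldsymbol\Omega\boldsymbol p)_n=\gamma I_n(\boldsymbol p),\qquad b(u)=\max\Big\{\frac{1+\gamma-u}{\gamma},\,u\Big\}\ge1 .$$
Proposition 1(i) gives $B_n\ge b(u_n)$.

Let $L>K$ be rational and let $\xi=L/K-1$. Choose common positive rational noise powers with $\xi(\xi-\gamma\delta^2)\ge\gamma\sigma^2(Y+\xi)$. Then $s=b(u_n)+\xi$ satisfies (2), because the two fractions are at most $\xi/(Y+\xi)$ and $Y/(Y+\xi)$. Hence $B_n\le(1+\xi)b(u_n)$, and every $K$-NE satisfies
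$$\min\{P_n,b(u_n)\}\le p_n\le\min\{P_n,L\,b(u_n)\}. \tag{9}$$
All budgets below exceed $1$, so all powers are at least $1$.

### 3) Codes and Stages

A *code* is a triple $(\ell,h,R)$ with $1\le\ell<h\le R$. A number *reads 0* if it lies in $[1,\ell]$, and *reads 1* if it lies in $[h,R]$. A code $(\ell',h',R')$ *refines* $(\ell,h,R)$ if $\ell'\le\ell$, $h'\ge h$ and $R'\le R$.

A *stage* with input code $(\ell,h,R)$ is a pair whose normalized interference is
$$u=az,\qquad a=\frac{1+\gamma}{h+\gamma R}.$$
Its input $z$ is the power of another pair, or the average of two such powers. This choice of $a$ gives $ah\le1\le aR$ and $b(ah)=b(aR)=aR$. The interval that reads 1 is thus folded around the minimum of $b$. Define
$$\ell'=LaR,\qquad h'=\frac{1+\gamma-a\ell}{\gamma},\qquad R'=L\,\frac{1+\gamma-a}{\gamma}. \tag{10}$$

The stage is *legal* if $\ell'<h'$. Without a budget, its output code is $(\ell',h',R')$. With a budget $P\in(\ell',h']$, its output code is $(\ell',P,P)$. Let $R^{\rm out}$ be the last entry of the output code. By (9), the power $p$ of a legal stage has three properties.

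- **(S1)** If $1\le z\le\lambda R$ with $\lambda\ge1$, then $p\le\max\{R^{\rm out},\lambda\ell'\}$. This follows by bounding the two branches of $b$ separately.
- **(S2)** If $z$ reads 0, then $b(az)\ge h'$, so $p$ reads 1 in the output code.
- **(S3)** If $z$ reads 1, then $b(az)\le aR$, so $p$ reads 0 in the output code.

A *chain* is a nonempty sequence of legal stages. Each stage after the first takes the power and output code of its predecessor as its input. Amplifying a weak influence along a chain of players is also used in [13], for Cournot competition.

### 4) The Reduction

Fix a rational code $C^*=(\ell,h,R)$ and a rational $\mu\in(\ell,h)$ such that
$$\mu\ge(\ell+R)/2\qquad\text{or}\qquad\mu\le(1+h)/2. \tag{11}$$
Put $C^-=(\ell,\mu,R)$ and $C^+=(\mu,h,R)$.

**Claim.** *Suppose that from each of $C^-$ and $C^+$ there are chains of both odd and even length, with rational data, whose output codes refine $C^*$. Then $\mathrm{NE}(\gamma,K)$ is PPAD-hard. Budgets are needed only if the chains use them.*

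*Proof.* Use NAND gates in the first case of (11), and NOR gates in the second. Represent each variable by the last pair of a chain, as follows.

- The two outputs of a PURIFY gate use even chains from $C^-$ and $C^+$. Both are fed by the power of the input variable.
- The output of a NAND gate uses an odd chain from $C^+$, fed by the average of the two input powers.
- The output of a NOR gate uses an odd chain from $C^-$, fed in the same way.

The chains do not depend on the circuit, so the network has linear size. Each row sum of $\boldsymbol\Omega$ is one of finitely many weights $a$. Each weight is below $1$, since $ah\le1$ and $h>1$ in every code. Hence $\rho(\boldsymbol\Omega)<1$.

Consider any $K$-NE, and let $\lambda=\max_np_n/R_n^{\rm out}$. The input of every stage is at most $\lambda$ times the last entry of its input code. If $\lambda>1$, then (S1) gives $p_n<\lambda R_n^{\rm out}$ for all $n$, a contradiction. Thus the power of every variable lies in $[1,R]$.

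Decode these powers by $C^*$, assigning $\bot$ on $(\ell,h)$. By (S2) and (S3), even chains copy a bit and odd chains negate it. We check each gate.

*PURIFY.* An input that reads a bit in $C^*$ reads the same bit in $C^-$ and $C^+$. Any input at least $\mu$ reads 1 in $C^-$, and any input at most $\mu$ reads 0 in $C^+$. So at least one output is a bit.

*NAND.* If both inputs read 1, their average reads 1 in $C^+$. If one reads 0, the average is at most $(\ell+R)/2\le\mu$, so it reads 0 in $C^+$.

*NOR.* If both inputs read 0, their average reads 0 in $C^-$. If one reads 1, the average is at least $(1+h)/2\ge\mu$, so it reads 1 in $C^-$.

All gates are satisfied, and Theorem 1 proves the claim. ∎

## Appendix C: Proof of Proposition 3

We construct the chains required by the Claim without using budgets. Put $\kappa=L-1$, and describe a code by
$$x=\frac{\ell-1}{R},\qquad w=\frac{h-\ell}{R},\qquad y=\frac{R-h}{R}.$$
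Note that $x+w+y=1-1/R$. By (10), the numbers $1,\ell',h',R'$ equal $aR/\gamma$ times
$$\gamma-\frac{\gamma y}{1+\gamma},\qquad L\gamma,\qquad\gamma+w,\qquad D:=L(\gamma+w+x),$$
respectively. One stage therefore acts by
$$w'=\frac{w-\kappa\gamma}{D},\qquad x'=\frac{\gamma y/(1+\gamma)+\kappa\gamma}{D},\qquad y'=\frac{Lx+\kappa(\gamma+w)}{D}. \tag{12}$$
It is legal exactly when $w'>0$.

### Case (a)

Fix a rational $\beta\in(\beta_0,2/9)$ and take $\kappa=\beta\theta^2$. The roots of $v(1-v)=\beta$ satisfy $0<v_-<1/3$ and $2/3<v_+<1$. In particular, $v_-<v_+/2<v_+$.

Choose rationals $A<v_+<A'$ close to $v_+$, and a small rational $\nu>0$, so that
$$\frac{A'-\nu}{2}\qquad\text{and}\qquad A-\frac{A'+\nu}{2} \tag{13}$$
both lie in $(v_-,v_+)$. Next choose $\varepsilon>0$ so that both numbers lie in $(v_-+\varepsilon,v_+-\varepsilon)$ and
$$A<v_+-\varepsilon,\qquad v_++\varepsilon<\min\{A',1\}.$$
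These choices do not depend on $\theta$. The implied constants below depend on neither $\theta$ nor the stage index.

Set
$$C^*=(1+\nu\theta,\ 1+A\theta,\ 1+A'\theta),\qquad\mu=1+\frac{(A'+\nu)\theta}{2}.$$
The first case of (11) holds. Start (12) from $C^-$ or $C^+$, and write $v_j=w_j/\theta$. Then $x_0,y_0=O(\theta)$, and $v_0$ is within $O(\theta)$ of a number in (13).

*The intervals that read 0 and 1 become short.* While $w>0$, (12) gives
$$x'\le\frac{y}{1+\gamma}+\kappa,\qquad y'\le\frac x\gamma+\kappa .$$
For $\gamma\ge0.9$, it follows that $3x'+2y'\le0.8\,(3x+2y)+5\kappa$. Hence
$$x_j+y_j=O(0.8^j\theta+\theta^2). \tag{14}$$

*The gap is restored.* While $0<v\le1$, we have $1-D=\theta-w-x+O(\theta^2)$ and $D=1+O(\theta)$. Since $w'-w=(w(1-D)-\kappa\gamma)/D$, we obtain
$$v_{j+1}-v_j=\theta\,(v_j-v_-)(v_+-v_j)+O(\theta^2+x_j). \tag{15}$$

During the first $\lceil5\ln(1/\theta)\rceil$ stages, $v_j$ moves by $O(\theta\ln(1/\theta))$ in total. For small $\theta$, induction shows that these stages are legal and that $v_j$ stays in $(v_-+\varepsilon,v_+-\varepsilon)$.

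From then on $0.8^j\le\theta$, so the error in (15) is $O(\theta^2)$. For small $\theta$, this has three consequences:

- Every step has size less than $\varepsilon/2$.
- On $[v_-+\varepsilon,\,v_+-\varepsilon/2]$, $v_j$ increases by at least a constant multiple of $\theta$.
- On $[v_++\varepsilon/2,\,v_++\varepsilon]$, $v_j$ decreases.

Thus all stages are legal, and $v_j$ enters $[v_+-\varepsilon,v_++\varepsilon]$ and remains there. For all large $j$, (14) now gives
$$\ell_j=1+O(\theta^2),\qquad h_j=1+v_j\theta+O(\theta^2),\qquad R_j=1+v_j\theta+O(\theta^2).$$
For small $\theta$, these codes refine $C^*$. Both parities of $j$ are available, so the Claim applies.

### Case (b)

Choose a rational $L\in(K,(32\gamma)^{-1/2})$. Here $\gamma<1/32$, so $Y=(1+\gamma)/\gamma>33$. Set
$$C^*=(Y/8,\;Y/2,\;LY),\qquad\mu=Y/4 .$$
The second case of (11) holds.

Consider any code with $\ell\le h/2$, $h\ge Y/4$ and $R\le LY$. Since $a\le(1+\gamma)/h$, (10) gives
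$$\ell'\le4L^2\gamma Y\le Y/8,\qquad h'\ge Y/2,\qquad R'\le LY .$$
So one stage is legal and yields a refinement of $C^*$. The three hypotheses hold for $C^-$, for $C^+$ and for every refinement of $C^*$. Chains of lengths one and two therefore suffice.

### Case (c)

Fix a real $\gamma_0\in(0,1)$, and first consider (12) at $\gamma=\gamma_0$ and $L=1$. Every stage is legal, and
$$\frac{x'}{w'}=\frac{\gamma_0}{1+\gamma_0}\cdot\frac yw,\qquad\frac{y'}{w'}=\frac xw,\qquad\frac1{w'}=\frac{\gamma_0}{w}+1+\frac xw .$$
Hence $x/w\to0$, $y/w\to0$ and $w\to1-\gamma_0$. From any initial code, the codes converge to $(1,1/\gamma_0,1/\gamma_0)$.

Choose a rational $C^*=(\ell,h,R)$ near this limit with $\ell>1$, $h<1/\gamma_0<R$ and $\mu:=(\ell+R)/2<h$. For some $J$, the chains of lengths $J$ and $J+1$ from $C^-$ and $C^+$ refine $C^*$ with strict inequalities.

Legality and strict refinement are finitely many open conditions on $(\gamma,L)$. They persist for all $\gamma$ near $\gamma_0$ and some common rational $L>1$. By compactness, each compact subinterval of $(0,1)$ has one factor $K>1$ that is hard for all rational $\gamma$ in it.

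Case (a) covers $\gamma$ near $1$, and case (b) gives hardness of $K=2$ for $\gamma\le1/200$. Hardness for one factor implies hardness for all smaller factors. These three ranges together give the constant $c_0$. ∎

## Appendix D: Proof of Proposition 4

Choose a rational $L\in(K,K_H)$. Then $\kappa=L-1$ satisfies $\kappa\gamma<2\theta^2/9$. Set
$$H=\frac{L}{1-2\theta/3},\qquad C^*=(L,H,H),\qquad\mu=\frac{L+H}{2}.$$
The first case of (11) holds. Both $C^-$ and $C^+$ have relative gap $w=(h-\ell)/R=\theta/3$.

Give each stage the budget $P=h'=aR(\gamma+w)/\gamma$. Its output code then has gap $w'=1-L\gamma/(\gamma+w)$, so
$$w'-w=\frac{w(\theta-w)-\kappa\gamma}{\gamma+w}.$$
On $[\theta/3,2\theta/3]$, this increment is at least $2\theta^2/9-\kappa\gamma>0$. Moreover, $w'$ is increasing in $w$. Hence all stages are legal, and the gap eventually reaches $2\theta/3$ and stays at least that large.

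From the second stage on, the input code has $h=R$, so $aR=1$ and $\ell'=L$. Every sufficiently late stage therefore has $h'=L/(1-w')\ge H$. End the chain at any such stage and give that stage the budget $H$ instead. Its output code is exactly $C^*$. Both parities are available, and the Claim completes the proof. ∎
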